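\documentclass[10pt, oneside, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Necessary and Sufficient Condition for the Existence of Exact
Heteroskedasticity Robust Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single restriction in a Gaussian regression model with unknown
heteroskedasticity, we describe all exact tests, i.e., all tests whose rejection
probability is constant under the null hypothesis. Such a test can have two-sided
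power, uniformly in the nuisance coefficients, if \emph{and only if} the sample
contains two disjoint subsamples each of which identifies the tested parameter.
For almost every $n\times k$ design matrix this means $n\geq 2k$, and for $n<2k$
every unbiased test is trivial. For almost every design with $k\geq3$, no critical
value that is bounded away from zero, data-dependent or not, makes the usual robust
statistics exact. The characterization extends to clustered and network-dependent
errors.
\end{abstract}

\section{Introduction}

Under Gaussian homoskedastic errors the classical t-test rejects a true null
hypothesis with probability exactly $\alpha$, and a false one with larger
probability. The heteroskedasticity robust tests of \cite{E63} and \cite{W80} give
up both properties. Three lines of work try to recover them, at least in part:

\begin{enumerate}
\item degrees-of-freedom corrections, as in \cite{Welch47} and \cite{BM02}, aim to
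bring the null rejection probability close to $\alpha$;

\item size-controlling critical values, studied in \cite{PP25}, keep it at or below
$\alpha$. For a single restriction, \cite{PP24} give a necessary and sufficient
condition for their existence: the tested parameter must remain identified when any
one observation is deleted;

\item exact tests can be built from independent linear contrasts or from sign changes
on suitable subsamples. Versions of this idea appear in \cite{Scheffe43},
\cite{Hartigan70}, \cite{CRS17}, \cite{Toulis19}, \cite{KBW24}, and \cite{Halk26}.
\end{enumerate}

A size-controlled test that is not exact is biased: it rejects some false hypotheses
with probability less than $\alpha$. The third line of work gives sufficient
conditions under which this can be avoided. It does not say whether some entirely
different test could be exact when those constructions are unavailable. The classical
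tool for such questions is completeness, which \cite{LS49} used to describe all exact
tests of various symmetry hypotheses. That argument does not cover unknown regression
coefficients together with unknown variances. The same obstacle arises in the
Behrens--Fisher problem, for which \cite{Linnik68} obtained nonexistence results
under regularity conditions on the test.

In the present article we describe \emph{all} exact tests of a single restriction, for
every design matrix and without regularity or invariance conditions. Each of them is
$\alpha$ plus a finite sum of terms that change sign with the restricted residuals of
a subsample. We deduce that an exact test with two-sided power, uniformly in the
nuisance coefficients, exists if and only if
\begin{equation}
\begin{array}{l}
\text{\emph{the sample contains two independent subsamples,}}\\
\text{\emph{each of which identifies the tested parameter.}}
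\end{array}
\label{informal}
\end{equation}
The same condition characterizes the existence of exact confidence sets of bounded
expected length. It remains necessary if the variances are known to lie within one
percent of each other.

Exactness is thus more demanding than size control. With $n$ observations and $k$
regressors, size control generically requires $n>k$, whereas exactness requires
$n\geq 2k$. Leverages below $1$ guarantee the former. Leverages of at most $1/2$
guarantee the latter, and this constant is sharp. Finally, the customary robust
statistics generically cannot be made exact, however large the sample is.

\section{Results on exact tests}

\subsection{Framework}

Consider the model
\begin{equation*}
\mathbf{Y}=X\beta+\mathbf{U},\qquad \mathbf{U}\sim N(0,\Sigma),
\end{equation*}
with a nonstochastic $n\times k$ matrix $X$ of rank $k$, $1\leq k<n$, and
$\beta\in\RR^k$. Let $\mathcal{G}$ be a graph on $\{1,\ldots,n\}$. Let
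$\mathfrak{S}(\mathcal{G})$ be the set of positive definite matrices $\Sigma$ with
$\Sigma_{ij}=0$ whenever $i\neq j$ are not adjacent. Throughout, $\Sigma$ varies in
an \emph{arbitrary nonempty relatively open subset} $\mathfrak{C}$ of
$\mathfrak{S}(\mathcal{G})$.

The leading case is that $\mathcal{G}$ has no edges. Then
$\mathfrak{C}=\mathfrak{S}(\mathcal{G})$ is the unrestricted heteroskedasticity model
of \cite{PP24}, and smaller sets $\mathfrak{C}$ express prior bounds on the
variances. Other graphs give one-way or multi-way clustering, dyadic dependence, or
nonstationary dependence of finite range.

Given a $1\times k$ vector $R\neq0$ and $r\in\RR$, we test
\begin{equation*}
H_0:R\beta=r,\ \Sigma\in\mathfrak{C}\qquad\text{vs.}\qquad
H_1:R\beta\neq r,\ \Sigma\in\mathfrak{C}.
\end{equation*}
A test is a Borel function $\varphi:\RR^n\to[0,1]$, with power function
$\pi_\varphi(\beta,\Sigma)=E_{\beta,\Sigma}\varphi(\mathbf{Y})$. It is \emph{exact of
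size} $\alpha$ if $\pi_\varphi=\alpha$ throughout $H_0$.\footnote{Such tests are also
called similar. Some authors use ``exact'' for the weaker property
$\pi_\varphi\leq\alpha$ on $H_0$.} It is \emph{unbiased at level} $\alpha$ if
$\pi_\varphi\leq\alpha$ on $H_0$ and $\pi_\varphi\geq\alpha$ on $H_1$. Since power
functions are continuous, unbiased tests are exact. A test is \emph{invariant} if it
is unchanged by adding an element of $\mathfrak{M}_0^{lin}=\{X\beta:R\beta=0\}$ to
the data.

For $A\subseteq\{1,\ldots,n\}$, the matrix $X_A$ consists of the rows of $X$ indexed
by $A$. For a vector $y$, we obtain $y_A$ by setting the coordinates outside $A$ to
zero. We call $A$ \emph{identifying} if $R$ belongs to the row space of $X_A$.
Equivalently, $R\beta$ has a linear unbiased estimator that uses only the
observations in $A$. Two sets are \emph{separated} if they are disjoint and no edge
of $\mathcal{G}$ joins them. The formal version of (\ref{informal}) is:
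\begin{equation}
\text{there exist two separated identifying sets.}\label{split}
\end{equation}

\subsection{Size control, exactness, and the new results}

Let $\hat\beta(y)$ and $\hat u(y)$ be the least squares estimator and residual
vector. Let $h_{ii}$ be the diagonal elements of $H=X(X'X)^{-1}X'$, and put
$(w_1,\ldots,w_n)=R(X'X)^{-1}X'$. The usual robust statistics, including HC0--HC4,
have the form
\begin{equation*}
T_{Het}(y)=(R\hat\beta(y)-r)^2\Big/\sum_{i=1}^n d_iw_i^2\hat u_i^2(y)
\end{equation*}
with constants $d_i>0$, and with $T_{Het}(y)=0$ where the denominator vanishes.
Suppose that the denominator is not identically zero. Theorem 2.2 of \cite{PP24} then
states that $T_{Het}$ has finite size-controlling critical values under unrestricted
heteroskedasticity if and only if $h_{ii}<1$ whenever $w_i\neq0$. In our terminology
this reads\footnote{The set in (\ref{delete}) fails to be identifying if and only if
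the $i$-th standard basis vector equals $X\beta$ for some $\beta$ with
$R\beta\neq0$. This means $h_{ii}=1$ and $w_i\neq0$.}
\begin{equation}
\{1,\ldots,n\}\setminus\{i\}\text{ is identifying for every }i.\label{delete}
\end{equation}
Condition (\ref{split}) implies (\ref{delete}), but not conversely; see Example A.1.

We first describe all exact tests. Let $\tilde u_A(y)$ be the residual vector from
least squares on the subsample $A$ subject to $R\beta=r$. It is well defined whatever
the rank of $X_A$.

\begin{theorem}\label{thm:all}
A test $\varphi$ is exact of size $\alpha$ if and only if, for Lebesgue almost every
$y$,
\begin{equation}
\varphi(y)=\alpha+\sum_{(A,B)}g_{A,B}\bigl(\tilde u_A(y),y_B\bigr).\label{repr}
\end{equation}
Here the sum extends over the separated pairs with $A\neq\emptyset$, and the
$g_{A,B}$ are bounded Borel functions satisfying $g_{A,B}(-u,v)=-g_{A,B}(u,v)$.
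\end{theorem}

One-sided exact tests always exist: one may use the sign of $R\hat\beta-r$. Such a
test loses on one side of the null hypothesis what it gains on the other. The next
theorem says when this can be avoided.

\begin{theorem}\label{thm:main}
For every $0<\alpha<1$ the following statements are equivalent:
\begin{enumerate}
\item Condition (\ref{split}) holds.

\item There is an invariant exact test of size $\alpha$ with $\pi_\varphi>\alpha$
throughout $H_1$.

\item There is an exact test of size $\alpha$ such that
$\inf\{\pi_\varphi(\beta,\Sigma):|R\beta-r|=\delta\}>\alpha$ for at least one
$\delta>0$ and one $\Sigma\in\mathfrak{C}$.

\item There is a (jointly measurable) confidence set for $R\beta$ whose coverage
probability is a constant in $(0,1)$ on $\RR^k\times\mathfrak{C}$, and whose expected
Lebesgue measure is bounded in $\beta$ for at least one $\Sigma\in\mathfrak{C}$.
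\end{enumerate}
If (\ref{split}) is violated, then every invariant exact test of size $\alpha$
satisfies
\begin{equation}
\pi_\varphi(\beta,\Sigma)+\pi_\varphi(\beta^*,\Sigma)=2\alpha
\quad\text{whenever }R\beta-r=-(R\beta^*-r)\text{ and }\Sigma\in\mathfrak{C}.
\label{odd}
\end{equation}
\end{theorem}

The uniformity in Part 3 cannot be dropped in general. Example A.3 gives a design that
violates (\ref{split}) and yet admits an unbiased test with $\pi_\varphi>\alpha$
throughout $H_1$. The next theorem shows that such designs are exceptional. It also
shows that, just above the threshold $n=2k$, exact tests can have power tending to one
at conventional significance levels.

\begin{theorem}\label{thm:generic}
Suppose that $\mathcal{G}$ has no edges, and let $0<\alpha<1$.
\begin{enumerate}
\item Let $n<2k$. For Lebesgue almost every $X$, every test that is unbiased at level
$\alpha$ satisfies $\pi_\varphi=\alpha$ on all of $\RR^k\times\mathfrak{C}$.

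\item There is a number $n_0(\alpha)$ with the following property. If
$n\geq\max(2k,n_0(\alpha))$, then for Lebesgue almost every $X$ there is an invariant
exact test of size $\alpha$ such that $\pi_\varphi>\alpha$ throughout $H_1$, and
$\pi_\varphi(\beta,\Sigma)\to1$ as $|R\beta-r|\to\infty$ for every $\Sigma$.

\item If $\max_ih_{ii}\leq1/2$, then (\ref{split}) holds. For every $h>1/2$ there is
a design with $\max_ih_{ii}<h$ for which the conclusion of Part 1 holds.
\end{enumerate}
The exceptional null sets do not depend on $\mathfrak{C}$.
\end{theorem}

For almost every $X$ the identifying sets are exactly those with at least $k$
elements. Hence (\ref{delete}) holds for almost every design covered by Part 1. For
these designs valid tests exist, but every valid test whose power exceeds $\alpha$
somewhere is biased.

Part 2 does not follow from the usual sign-change construction. With $m$ disjoint
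identifying sets that construction gives two-sided power tending to one only for
$\alpha\geq2^{1-m}$, and so needs $n\geq6k$ at the five percent level. Our test
combines many overlapping splits. It is randomized, and we have not tried to make
$n_0(\alpha)$ small.

Even when (\ref{split}) holds, exact tests typically cannot be of the familiar form.

\begin{theorem}\label{thm:wald}
Let $k\geq3$, and suppose that every nonzero element of $\mathfrak{M}_0^{lin}$ has at
most $k-2$ zero coordinates. Let $\varphi$ be exact of size $\alpha$. If there is a
$\kappa>0$ such that $\varphi(y)=0$ whenever
$(R\hat\beta(y)-r)^2<\kappa\Vert\hat u(y)\Vert^2$, then $\alpha=0$.
\end{theorem}

For almost every $X$ the assumption on $\mathfrak{M}_0^{lin}$ holds and all $w_i$ are
nonzero. Consider then a rejection region $\{y:T_{Het}(y)\geq C(y)\}$ with
$\inf_yC(y)>0$. Theorem \ref{thm:wald} applies with
$\kappa=\inf_yC(y)\min_id_iw_i^2$. So no choice of the weights $d_i$, and no
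degrees-of-freedom rule however it depends on the data, produces an exact test of
positive size.

We next explain the idea of the proofs for the case without edges. Under $H_0$, the
characteristic function of $\mathbf{Y}$ at $\xi$ depends on $\Sigma$ only through
the squares $\xi_i^2$. If $\xi'\mathbf{Y}$ and $\zeta'\mathbf{Y}$ have the same
distribution throughout $H_0$, then $\zeta$ arises from $\xi$ by sign changes. Hence
$\xi+\zeta$ and $\xi-\zeta$ have disjoint supports, which is where the two
subsamples come from.\footnote{This observation also underlies the complement
property in real phase retrieval; see \cite{BCE06}.} We show that exactness forces
the Fourier transform of $\varphi-\alpha$ to cancel among such indistinguishable
frequencies. The difficulty is that this transform is only a distribution, and that
the pattern of indistinguishable frequencies changes along an arrangement of
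subspaces. Appendix \ref{app:B} handles this by induction over the arrangement.

\bigskip

\textbf{Remark 2.1:} (i) Multiplying the observations by nonzero constants gives a
problem of the same type. By Fubini's theorem, Parts 1 and 2 of Theorem
\ref{thm:generic} therefore also hold for almost every $X$ whose first column is an
intercept.

(ii) Related conditions have been used as \emph{sufficient} conditions in asymptotic
work on variance estimation. Leverages below $1/2$ appear in \cite{CJN18}, and pairs
of independent split-sample estimators appear in \cite{KSS20}.

\bigskip

\textbf{Remark 2.2:} \emph{(Non-Gaussian errors)} The nonexistence results apply a
fortiori if exactness or unbiasedness is required over a larger class of error
distributions. Conversely, (\ref{repr}) shows that a test that is exact in our model
remains exact whenever $\mathbf{U}$ has a Lebesgue density and
$(-\mathbf{U}_A,\mathbf{U}_B)$ is distributed as $(\mathbf{U}_A,\mathbf{U}_B)$ for
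all separated pairs. This covers every Gaussian law with
$\Sigma\in\mathfrak{S}(\mathcal{G})$, and all independent symmetric errors with
densities. Neither Gaussianity nor shrinking the open set $\mathfrak{C}$ enlarges the
class of exact tests.

\section{Conclusion}

Size control of the usual robust statistics requires that identification survive the
deletion of one observation. Exact two-sided inference, by any method, requires that
it survive a split of the sample. When no split exists, one has to give up either
exactness or power that is uniform in the nuisance coefficients. For generic designs
without a split, unbiased tests have no power at all.

Two questions are left open. We have not characterized the exceptional designs which,
like Example A.3, admit nontrivial unbiased tests without a split. Also, our covariance
models exclude equality constraints between variances, such as those in the classical
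Behrens--Fisher problem.

\appendix

\section{Auxiliary results and some examples}\label{app:A}

After shifting $\mathbf{Y}$ and reparameterizing linearly, we assume from now on that
\begin{equation*}
r=0,\qquad X=(Z,x),\qquad\beta=(\gamma',\theta)',\qquad R\beta=\theta.
\end{equation*}
Here $Z$ has $k-1$ columns and is absent if $k=1$. Put $t(\xi)=x'\xi$. Then
$\mathfrak{M}_0^{lin}=\spn(Z)$, and $A$ is identifying if and only if some $\xi$
supported in $A$ satisfies $Z'\xi=0$ and $t(\xi)\neq0$.

For $f\in L^\infty=L^\infty(\RR^n)$ define the tempered distribution $\hat f$ by
\begin{equation*}
\langle\hat f,\chi\rangle=(2\pi)^{-n}\int f(y)\int\chi(\xi)e^{-\ii\xi'y}\,d\xi\,dy.
\end{equation*}
If $\chi$ is the characteristic function of $\mathbf{Y}$, then
$\langle\hat f,\chi\rangle=Ef(\mathbf{Y})$. For a linear subspace $W$ with orthogonal
projection $\Pi_W$, let $L(W)$ consist of the elements of $L^\infty$ that are
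invariant under translation by $W^\perp$. These are the bounded Borel functions of
$\Pi_Wy$, up to null sets. Integrating first over $W^\perp$ shows that
\begin{equation}
\text{for }f\in L(W),\quad\langle\hat f,\chi\rangle
\text{ depends only on the restriction of }\chi\text{ to }W.\label{restrict}
\end{equation}

Fix a free ultrafilter on $\mathbb{N}$. For a subspace $V$, average $f(\cdot+v)$ over
$\{v\in V:\Vert v\Vert\leq l\}$, and let $M_Vf$ be the weak$^*$ limit of these
averages along the ultrafilter. The operator $M_V$ is linear and positive, commutes
with translations, and projects $L^\infty$ onto $L(V^\perp)$. If
$V\subseteq\spn(Z)$, then $E_{\gamma,\theta,\Sigma}M_Vf$ is a limit of averages of
$E_{\gamma^*,\theta,\Sigma}f$ over $\gamma^*$. In that case $M_V$ maps exact tests to
exact tests of the same size, and unbiased tests to unbiased tests. We write
$M=M_{\spn(Z)}$, so that $M\varphi$ can be taken to be invariant. Finally, put
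$\Delta_vf=f(\cdot+v)-f$.

The first lemma is a variant of the decomposition of bounded functions into periodic
functions, cf.~\cite{LR90}. We include a proof.

\begin{lemma}\label{lem:dec}
If $f\in L^\infty$ and $\supp\hat f\subseteq W_1\cup\ldots\cup W_N$ for linear
subspaces $W_j$, then $f\in L(W_1)+\ldots+L(W_N)$.
\end{lemma}

\textbf{Proof:} Let $v_j\in W_j^\perp$. The function
$m(\xi)=\prod_j(e^{\ii v_j'\xi}-1)$ vanishes on $\supp\hat f$. The distribution
$\hat f$ has some finite order $p$, and so annihilates every test function that
vanishes on $\supp\hat f$ together with its derivatives up to order $p$
\citep[Theorem 2.3.3]{Hor90}. Hence $m^{p+1}\hat f=0$, that is,
$\Delta_{v_1}^{p+1}\cdots\Delta_{v_N}^{p+1}f=0$.

If $g$ is bounded and $\Delta_v^2g=0$, then $g(\cdot+lv)-g=l\Delta_vg$ for all
$l\in\mathbb{N}$, so $\Delta_vg=0$. Repeated use of this gives
$\Delta_{v_1}\cdots\Delta_{v_N}f=0$ for all $v_j\in W_j^\perp$.

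Write $M_j=M_{W_j^\perp}$. The function $\Delta_{v_2}\cdots\Delta_{v_N}f$ belongs to
$L(W_1)$, and therefore $\Delta_{v_2}\cdots\Delta_{v_N}(I-M_1)f=0$. Iterating, we get
$(I-M_N)\cdots(I-M_1)f=0$. Thus $f=\sum_jM_j(I-M_{j-1})\cdots(I-M_1)f$.
$\blacksquare$

\begin{lemma}\label{lem:ridge}
Let $F(s,\theta)=\sum_{j=1}^NF_j(s+t_j\theta)$ with bounded continuous
$F_j:\RR\to\RR$ and $t_j\in\RR$. If $F\geq0$ and $F(\cdot,0)=0$, then $F=0$.
\end{lemma}

\textbf{Proof:} Let $\rho_l(s)=\exp(-s^2/l^2)$. Since $\sum_jF_j=0$,
\begin{equation*}
\int[F(s,\theta)+F(s,-\theta)]\rho_l(s)\,ds
=\sum_j\int F_j(s)[\rho_l(s-t_j\theta)+\rho_l(s+t_j\theta)-2\rho_l(s)]\,ds.
\end{equation*}
The right-hand side is at most
$\sum_j\Vert F_j\Vert_\infty t_j^2\theta^2\int|\rho_l''|=O(1/l)$. Let $l\to\infty$
and use monotone convergence. $\blacksquare$

\bigskip

The next lemma is needed only for Part 2 of Theorem \ref{thm:generic}. Let $n=2k$ and
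$|A|=k$. If $X_A$ is nonsingular, let $c_A$ be the unique vector supported in $A$
with $Z'c_A=0$ and $t(c_A)=1$. Put $s_A^\pm=c_A\pm c_{A^c}$. These vectors lie in the
$(k+1)$-dimensional space $\ker Z'$.

\begin{lemma}\label{lem:family}
Let $n=2k$ and $k\geq100$. There is a family $\mathcal{A}$ of at least $e^{k/200}/2$
sets of size $k$ such that, for almost every $X$, any $k+1$ of the vectors $s_A^+$,
$A\in\mathcal{A}$, are linearly independent.
\end{lemma}

\textbf{Proof:} Let $\mathcal{A}$ be a maximal family of $k$-sets with
\begin{equation}
0.45k\leq|A\cap A^*|\leq0.55k\quad\text{for distinct }A,A^*\in\mathcal{A}.
\label{near}
\end{equation}
By the inequality of \cite{Hoe63} for sampling without replacement, each member
excludes at most a fraction $2e^{-k/200}$ of all $k$-sets. This gives the bound on
$|\mathcal{A}|$.

Fix distinct $A_0,\ldots,A_k\in\mathcal{A}$. The Gram determinant of the vectors
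$s^+_{A_l}$ is a rational function of $X$. It therefore suffices to find one $X$ at
which it is defined and nonzero.

\emph{Step 1.} Replacing $A_l$ by its complement affects neither $s^+_{A_l}$ nor
(\ref{near}). Make these replacements independently at random. By Hoeffding's
inequality, the probability that some index lies in fewer than $k/4$ of the sets
$A_1,\ldots,A_k$ is at most $2ke^{-k/8}<1$. So we may assume that there is no such
index. We claim that
\begin{equation}
\Bigl|\bigcup_{l\in J}A_l\Bigr|\geq k+|J|\quad
\text{for all }J\subseteq\{1,\ldots,k\}\text{ with }|J|\geq2.\label{hall}
\end{equation}
Let $j=|J|$, and let $u$ be the number of indices outside the union. We must show
$u\leq k-j$. If $j\leq0.45k$, this follows from
$|A_l^c\cap A_m^c|=|A_l\cap A_m|\leq0.55k$. If $j>0.75k$, then $u=0$. In the
remaining case let $\sigma_l$ be the vector with entries $1$ on $A_l$ and $-1$
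elsewhere. By (\ref{near}), $|\sigma_l'\sigma_m|\leq k/5$ for $l\neq m$. Hence
\begin{equation*}
uj^2\leq\Bigl\Vert\sum_{l\in J}\sigma_l\Bigr\Vert^2\leq2kj+j^2k/5,
\end{equation*}
so that $u\leq5+k/5\leq k/4\leq k-j$.

\emph{Step 2.} We choose $b\in\RR^n$ and vectors $p_l$ supported in $A_l$,
$l=1,\ldots,k$, such that
\begin{enumerate}
\item[(i)] $p_1,\ldots,p_k$ have linearly independent restrictions to each of
$A_0^c,A_0,A_1,\ldots,A_k$;
\item[(ii)] for each $l\geq1$, the vectors $b$ and $p_m$, $m\neq l$, have linearly
independent restrictions to $A_l^c$.
\end{enumerate}
Each requirement says that a $k\times k$ determinant is nonzero. By (\ref{hall}), any
$j\geq2$ of the sets $A_1,\ldots,A_k$ together meet any $k$-set in at least $j$
points. For $j=1$ the intersections relevant to (i) and (ii) are nonempty by
(\ref{near}). Hall's marriage theorem now shows that each determinant is a nonzero
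polynomial in the free entries. So a generic choice works.

\emph{Step 3.} By (i) and (ii), $K=\spn(b,p_1,\ldots,p_k)$ has dimension $k+1$.
Choose $Z$ with $\ker Z'=K$, and choose $x$ with $x'b=1$ and $x'p_l=\tau>0$ for all
$l$. By (ii), the elements of $K$ supported in $A_l$, $l\geq1$, are the multiples of
$p_l$. By (i), for $A\in\{A_0,A_0^c,A_1^c,\ldots,A_k^c\}$ the elements of $K$
supported in $A$ are the multiples of a vector $b_A\in b+\spn(p_1,\ldots,p_k)$ that
does not depend on $\tau$.

For small $\tau$ the functional $t$ is nonzero on each of these lines. So all $2k+2$
matrices $X_A$ involved are nonsingular. Moreover $c_{A_l}=p_l/\tau$ for $l\geq1$,
while $c_A\to b_A$ as $\tau\to0$ for the other sets. Thus $\tau s^+_{A_l}\to p_l$ for
$l\geq1$, and $s^+_{A_0}$ converges to an element of $2b+\spn(p_1,\ldots,p_k)$. The
limits are linearly independent, so the Gram determinant is nonzero for small $\tau$.
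$\blacksquare$

\bigskip

\textbf{Example A.1:} Let $\mathcal{G}$ have no edges, and test the slope in a
regression with an intercept on three distinct values of one regressor. The
identifying sets are those with at least two elements. So (\ref{delete}) holds and
(\ref{split}) fails.

\bigskip

\textbf{Example A.2:} Under one-way clustering, (\ref{split}) says that the clusters
can be divided into two groups each of which identifies $R\beta$. Under two-way
clustering by rows and columns, it asks for two identifying subarrays that share
neither a row nor a column.

\bigskip

\textbf{Example A.3:} Consider three clusters of size two,
\begin{equation*}
\mathbf{Y}_j=\gamma+\theta a_j+\mathbf{U}_j\in\RR^2,\qquad
a_1=(1,0)',\quad a_2=(0,1)',\quad a_3=0.
\end{equation*}
No single cluster identifies $\theta$, so (\ref{split}) fails. Put
$V_j=\mathbf{Y}_1+\mathbf{Y}_2+\mathbf{Y}_3-2\mathbf{Y}_j=(V_{j1},V_{j2})'$ and
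\begin{equation*}
f=1+\sgn(V_{31}V_{32})-\sgn\bigl(V_{12}(V_{11}+V_{12})\bigr)
-\sgn\bigl(V_{21}(V_{21}+V_{22})\bigr).
\end{equation*}
The $V_j$ have a common covariance matrix, and $V_j$ is distributed as
$V_3-2\theta a_j$. Let $\sigma_1,\sigma_2,\sigma_3$ be the signs of $V_{31}$,
$V_{32}$, and $2\theta-V_{31}-V_{32}$. Then
\begin{equation*}
Ef=E(1+\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_1\sigma_3)
=4P(\sigma_1=\sigma_2=\sigma_3).
\end{equation*}
Up to a null set, the last event says that $V_3$ lies in the triangle with vertices
$0$, $2\theta a_1$, $2\theta a_2$. [This is the Brianchon--Gram identity for a
triangle.] Hence $\varphi=\alpha+\min(\alpha,1-\alpha)f/4$ is exact of size $\alpha$,
and its power exceeds $\alpha$ whenever $\theta\neq0$. In line with Theorem
\ref{thm:main}, the power tends to $\alpha$ as $\Vert\gamma\Vert\to\infty$.

The same can happen without edges. Replace cluster $j$ by three independent
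observations with means $\gamma_1+\theta a_{j1}+\nu_j$,
$\gamma_2+\theta a_{j2}+\nu_j$, and $\nu_j$, where the $\nu_j$ are further unknown
coefficients. Subtracting the third observation from the first two recovers
$\mathbf{Y}_j$. A linear unbiased estimator of $\theta$ uses either none or at least
two observations of each triple, so (\ref{split}) again fails.

\section{Proofs of Theorems \ref{thm:all}--\ref{thm:wald}}\label{app:B}

Let $Q(\xi)$ be the vector that consists of $Z'\xi$, the squares $\xi_i^2$, and the
products $\xi_i\xi_j$ for adjacent $i<j$. The map $Q$ is proper. The characteristic
function of $\mathbf{Y}$ is
\begin{equation}
\exp\bigl(\ii\gamma'Z'\xi+\ii\theta t(\xi)-\xi'\Sigma\xi/2\bigr).\label{cf}
\end{equation}
It is a function of $(Q(\xi),t(\xi))$, and of $Q(\xi)$ alone if $\theta=0$.

Call $f\in L^\infty$ \emph{centered} if $E_{\gamma,0,\Sigma}f=0$ for all $\gamma$ and
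all $\Sigma\in\mathfrak{C}$. Call it \emph{flat} if in addition
$\partial_\theta E_{\gamma,\theta,\Sigma}f=0$ at all these points. Then
$\varphi-\alpha$ is centered for an exact test and flat for an unbiased test.

\begin{lemma}\label{lem:Q}
If $f$ is centered, then
\begin{equation}
\langle\hat f,p\cdot(\psi\circ Q)\rangle=0\quad\text{for all }\psi\in C_c^\infty
\label{push}
\end{equation}
holds with $p=1$. If $f$ is flat, it also holds with $p=t$.
\end{lemma}

\textbf{Proof:} Fix $\Sigma_0\in\mathfrak{C}$. Let $\Lambda$ be real and symmetric,
with $\Lambda_{ij}=0$ for nonadjacent $i\neq j$. The function
\begin{equation*}
z\mapsto\bigl\langle\hat f,\,
p(\xi)\exp\bigl(\ii\gamma'Z'\xi-\xi'(\Sigma_0+z\Lambda)\xi/2\bigr)\bigr\rangle
\end{equation*}
is holomorphic in a strip around the imaginary axis. It vanishes for small real $z$,
because $\mathfrak{C}$ is relatively open. Hence it vanishes at $z=-2\ii$. As
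$\gamma$ and $\Lambda$ vary, $\gamma'Z'\xi+\xi'\Lambda\xi$ runs through all linear
forms $v'Q(\xi)$. Writing $\xi'\Sigma_0\xi/2=v_0'Q(\xi)$, we get
$\langle\hat f,p\exp(\ii v'Q-v_0'Q)\rangle=0$ for all real $v$.

Now write $\psi(q)e^{v_0'q}=\int e^{\ii v'q}h(v)\,dv$ with a Schwartz function $h$,
and integrate the last identity against $h$. The integral converges in Schwartz
space, since each seminorm of $p\exp(\ii v'Q-v_0'Q)$ grows at most polynomially in
$v$. $\blacksquare$

\bigskip

In the following, $\eps$ denotes a diagonal $n\times n$ matrix with diagonal entries
$\pm1$. Let $\mathcal{W}$ be the smallest family of subspaces that is closed under
intersections and under all maps $W\mapsto\eps W$, and that contains $\RR^n$ and all
the spaces
\begin{equation*}
\{\xi:\xi_i=0\},\qquad\{\xi:Z'\xi_A=0\},\qquad\{\xi:t(\xi_A)=0\}.
\end{equation*}
This family is finite. For $W\in\mathcal{W}$, let $W^\circ$ be $W$ with all smaller
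members of $\mathcal{W}$ contained in it removed. A member of $\mathcal{W}$ that
contains one point of $W^\circ$ contains all of $W$. In particular, all points of
$W^\circ$ have the same set $I(W)$ of nonzero coordinates. Define
\begin{equation*}
\mathcal{E}_0(W)=\{\eps:Q\circ\eps=Q\text{ on }W\},\qquad
\mathcal{E}_1(W)=\{\eps\in\mathcal{E}_0(W):t\circ\eps=t\text{ on }W\}.
\end{equation*}
We record three properties.

\begin{enumerate}
\item[(P1)] Given $W$ and $\eps$, put $A=\{i\in I(W):\eps_{ii}=-1\}$ and
$B=I(W)\setminus A$. Then $\eps\in\mathcal{E}_0(W)$ if and only if $A$ and $B$ are
separated and $Z'\xi_A=0$ for all $\xi\in W$.

\item[(P2)] Let $\xi\in W^\circ$. Then
$Q^{-1}(Q(\xi))=\{\eps\xi:\eps\in\mathcal{E}_0(W)\}$. Moreover,
$t(\eps\xi)=t(\xi)$ implies $t\circ\eps=t$ on $W$.

\item[(P3)] If $\eps\in\mathcal{E}_\nu(W)$, $\nu\in\{0,1\}$, then
$\mathcal{E}_\nu(\eps W)=\mathcal{E}_\nu(W)\eps$. In particular,
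$\eps\in\mathcal{E}_\nu(\eps W)$.
\end{enumerate}

Properties (P1) and (P3) follow directly from the definitions. For (P2), note that
$Q(\zeta)=Q(\xi)$ forces $\zeta=\eps\xi$ for some $\eps$. The sets $A,B$ of (P1) are
then separated, and $Z'\xi_A=0$. Each of the equations $Z'\xi_A=0$ and $t(\xi_A)=0$
defines a member of $\mathcal{W}$, and so extends from $\xi$ to $W$.

\begin{lemma}\label{lem:local}
Let $f=\sum f_V$ with $f_V\in L(V)$, the sum extending over all $V\in\mathcal{W}$ of
dimension at most $d$. Suppose (\ref{push}) holds for some $p\in\{1,t\}$. Then for
every $W\in\mathcal{W}$ of dimension $d$ the distribution
\begin{equation*}
\sum_{\eps\in\mathcal{E}_0(W)}(p\circ\eps)\,\widehat{f_{\eps W}\circ\eps}
\end{equation*}
vanishes in a neighborhood of each point of $W^\circ$.
\end{lemma}

\textbf{Proof:} Fix $\xi^0\in W^\circ$. Choose an open ball $O$ centered at $\xi^0$ so
small that
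\begin{itemize}
\item $O$ meets no member of $\mathcal{W}$ of dimension at most $d$ other than $W$;
\item the coordinates in $I(W)$ do not vanish on $O$;
\item two balls $\eps O$ are disjoint unless they have the same center.
\end{itemize}
By (P2) and properness of $Q$, there is an open neighborhood $O^*$ of $Q(\xi^0)$ with
$Q^{-1}(O^*)\subseteq\bigcup_{\eps\in\mathcal{E}_0(W)}\eps O$. Let $q_{ii}$ denote the
coordinate of the target space of $Q$ that corresponds to $\xi_i^2$. We may assume
$q_{ii}>0$ on $O^*$ for $i\in I(W)$. Define a smooth map $h:O^*\to\RR^n$ by
\begin{equation*}
h_i(q)=\sgn(\xi_i^0)\sqrt{q_{ii}}\ \text{ for }i\in I(W),\qquad
h_i(q)=0\ \text{ otherwise.}
\end{equation*}
Then $h(Q(\xi))=\xi$ on $W\cap O$. Choose $\rho\in C_c^\infty(O^*)$ equal to $1$ near
$Q(\xi^0)$.

Let $\chi\in C_c^\infty(O)$ be supported so close to $\xi^0$ that $\rho\circ Q=1$ on
its support, and put $\psi=\rho\cdot(\chi\circ h)$. The function $\psi\circ Q$ is a
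sum of smooth pieces, one compactly supported in each of the distinct balls $\eps O$.
The only member of $\mathcal{W}$ of dimension at most $d$ that meets $\eps O$ is
$\eps W$. On $\eps W$ the corresponding piece equals $\chi\circ\eps$, because
$\psi(Q(\eps\xi))=\psi(Q(\xi))=\chi(\xi)$ for $\xi\in W\cap O$.

Each ball arises from $2^{n-|I(W)|}$ elements of $\mathcal{E}_0(W)$, and these agree
on $W$. Therefore (\ref{push}) and (\ref{restrict}) give
\begin{equation*}
0=2^{n-|I(W)|}\langle\hat f,p\cdot(\psi\circ Q)\rangle
=\sum_{\eps\in\mathcal{E}_0(W)}\langle\hat f_{\eps W},p\cdot(\chi\circ\eps)\rangle
=\sum_{\eps\in\mathcal{E}_0(W)}
\langle\widehat{f_{\eps W}\circ\eps},(p\circ\eps)\chi\rangle.\quad\blacksquare
\end{equation*}

For $\nu\in\{0,1\}$, let $\mathcal{N}_\nu$ be the set of finite sums of functions
\begin{equation}
g-g\circ\eps\quad\text{with }W\in\mathcal{W},\ g\in L(W),\
\eps\in\mathcal{E}_\nu(W).\label{elem}
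\end{equation}
By (\ref{cf}) and (\ref{restrict}), the elements of $\mathcal{N}_0$ are centered, and
those of $\mathcal{N}_1$ have expectation zero at \emph{every} $(\beta,\Sigma)$. The
necessity parts of all four theorems rest on the following converse.

\begin{proposition}\label{prop:red}
(a) Every centered $f$ belongs to $\mathcal{N}_0$. If $f$ is also invariant, then
only subspaces $W\subseteq\ker Z'$ are needed in (\ref{elem}).

(b) Suppose that for every $W\in\mathcal{W}$ with $\dim W\geq2$, the functions
$t\circ\eps$, $\eps\in\mathcal{E}_0(W)$, have at most two distinct restrictions to
$W$. Then every flat $f$ belongs to $\mathcal{N}_1+\sum L(W)$, the sum extending over
all $W\in\mathcal{W}$ with $\dim W\leq1$.
\end{proposition}

\textbf{Proof:} Let $\nu=0$ for (a) and $\nu=1$ for (b). Suppose that $f=\sum f_V$ as
in Lemma \ref{lem:local}, with $d\geq2$ in case (b). Such a decomposition trivially
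exists for $d=n$. We show that $d$ can be lowered by one after subtracting an element
of $\mathcal{N}_\nu$. For $\dim W=d$ put
\begin{equation*}
\bar f_W=|\mathcal{E}_\nu(W)|^{-1}\sum_{\eps\in\mathcal{E}_\nu(W)}
f_{\eps W}\circ\eps\ \in L(W).
\end{equation*}
By (P3), the map $(W,\eps)\mapsto(\eps W,\eps)$ permutes the pairs that occur here
and preserves $|\mathcal{E}_\nu(W)|$. Hence
\begin{equation}
\sum_{\dim W=d}(f_W-\bar f_W)=\sum_{\dim W=d}|\mathcal{E}_\nu(W)|^{-1}
\sum_{\eps\in\mathcal{E}_\nu(W)}(f_W-f_W\circ\eps)\ \in\mathcal{N}_\nu.
\label{subtract}
\end{equation}

We claim that the Fourier transform of $\bar f_W$ vanishes near every
$\xi^0\in W^\circ$. If $\mathcal{E}_\nu(W)=\mathcal{E}_0(W)$, this follows from
Lemmata \ref{lem:Q} and \ref{lem:local} with $p=1$. Otherwise we are in case (b), and
all $t\circ\eps$ with $\eps\in\mathcal{E}_0(W)\setminus\mathcal{E}_1(W)$ agree on $W$
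with one linear form $t^*$. By (P2), $t^*(\xi^0)\neq t(\xi^0)$. Let $D$ and $D^*$ be
the sums of $\widehat{f_{\eps W}\circ\eps}$ over $\mathcal{E}_1(W)$ and over
$\mathcal{E}_0(W)\setminus\mathcal{E}_1(W)$, respectively. The two lemmata and
(\ref{restrict}) give
\begin{equation*}
D+D^*=0\quad\text{and}\quad tD+t^*D^*=0\quad\text{near }\xi^0.
\end{equation*}
Thus $(t-t^*)D=0$, and so $D=0$, near $\xi^0$. This proves the claim.

The Fourier transform of $\bar f_W$ is therefore supported in $W\setminus W^\circ$,
which is a union of members of $\mathcal{W}$ of dimension less than $d$. By Lemma
\ref{lem:dec}, the difference between $f$ and (\ref{subtract}) has a decomposition
with $d-1$ in place of $d$. For $d=0$ the difference is zero, since then
$W\setminus W^\circ=\emptyset$. The difference is again centered in case (a) and flat
in case (b), so we can iterate.

If $f$ is invariant, start from $f\in L(\ker Z')$. For $\eps\in\mathcal{E}_0(W)$ we
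have $\eps W\subseteq\ker Z'$ if and only if $W\subseteq\ker Z'$. So the procedure
then involves only subspaces of $\ker Z'$. $\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{thm:all}:} Under $H_0$, the vector
$\tilde u_A(\mathbf{Y})$ is Gaussian with mean zero and is independent of
$\mathbf{Y}_B$. So (\ref{repr}) implies exactness.

Conversely, let $\varphi$ be exact. By Proposition \ref{prop:red}(a),
$\varphi-\alpha$ is a sum of terms (\ref{elem}) with $\nu=0$. Take such a term, with
$A,B$ as in (P1). It vanishes if $A=\emptyset$. Otherwise, $W$ is contained in the
space of vectors $\xi$ supported in $A\cup B$ with $Z'\xi_A=0$. The orthogonal
projection of $y$ onto that space has components $\tilde u_A(y)$ on $A$ and $y_B$ on
$B$. Hence $g(y)=g_0(\tilde u_A(y),y_B)$ for a bounded Borel function $g_0$, and
$g(\eps y)=g_0(-\tilde u_A(y),y_B)$. Collecting terms gives (\ref{repr}).
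$\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{thm:main}:} Suppose (\ref{split}) holds. Let
$\hat\theta_1,\hat\theta_2$ be linear unbiased estimators based on the two sets. They
are independent, with standard deviations $\sigma_1,\sigma_2>0$. The invariant test
$\alpha+\min(\alpha,1-\alpha)\sgn(\hat\theta_1\hat\theta_2)$ has power
\begin{equation*}
\alpha+\min(\alpha,1-\alpha)\,(2\Phi(\theta/\sigma_1)-1)(2\Phi(\theta/\sigma_2)-1),
\end{equation*}
where $\Phi$ is the standard normal distribution function. This gives statement 2,
which clearly implies statement 3. The interval with endpoints $\hat\theta_1$ and
$\hat\theta_2$ has coverage probability $1/2$, and its expected length is finite and
does not depend on $\beta$. This gives statement 4.

Now suppose (\ref{split}) is violated. We first prove (\ref{odd}). Take a term
(\ref{elem}) with $\nu=0$ and $W\subseteq\ker Z'$, and let $A,B$ be as in (P1). Then
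$Z'\xi_A=Z'\xi_B=0$ on $W$. One of the separated sets $A,B$ is not identifying, so
$t(\xi_A)$ or $t(\xi_B)$ vanishes identically on $W$. Accordingly $t\circ\eps=t$ or
$t\circ\eps=-t$ on $W$. By (\ref{cf}) and (\ref{restrict}), the expectation of $g$
does not depend on $\gamma$, and
$E_{\theta,\Sigma}(g\circ\eps)=E_{\pm\theta,\Sigma}g$. In both cases the expectation
of $g-g\circ\eps$ is odd in $\theta$. Proposition \ref{prop:red}(a) now gives
(\ref{odd}).

If $\varphi$ were as in statement 3, then $M\varphi$ would be an invariant exact test
with power above $\alpha$ at both $\theta=\delta$ and $\theta=-\delta$. This
contradicts (\ref{odd}).

Finally, suppose $C(y)$ is as in statement 4, with coverage probability $p$ and with
expected measure at most $K$ at $\Sigma$. For $l>0$ put
\begin{equation*}
\varphi_l(y)=\frac1{2l}\int_{-l}^l\mathbf{1}\{s\in C(y+sx)\}\,ds.
\end{equation*}
This is an exact test of size $p$. For every $\gamma$, Fubini's theorem gives
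\begin{equation*}
\int_{-l}^lE_{\gamma,\theta,\Sigma}\varphi_l\,d\theta
\leq\frac1{2l}\int_{-2l}^{2l}\int_{\RR}
P_{\gamma,\theta,\Sigma}(s\in C(\mathbf{Y}))\,ds\,d\theta\leq2K.
\end{equation*}
The left-hand side is a weak$^*$ continuous functional of the test, so the bound also
holds for $M\varphi_l$. By (\ref{odd}), the integral for $M\varphi_l$ equals $2lp$.
Thus $lp\leq K$ for all $l$, which is impossible. $\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{thm:generic}:} \emph{Part 1.} Almost every $X$ has the
following two properties. First, every identifying set has at least $k$ elements, so
that (\ref{split}) fails. Second, for disjoint $A_1,A_2,A_3$ the row spaces of the
matrices $Z_{A_j}$ are in general position in $\RR^{k-1}$, so that their intersection
has dimension
\begin{equation}
\max\Bigl(0,\ \sum_{j=1}^3\min(|A_j|,k-1)-2(k-1)\Bigr),\label{inter}
\end{equation}
and each $Z_{A_j}$ has full rank. Fix such an $X$.

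We verify the assumption of Proposition \ref{prop:red}(b). Suppose that
$\eps^1,\eps^2,\eps^3\in\mathcal{E}_0(W)$ give three distinct restrictions of
$t\circ\eps^j$ to $W$. Let $A_j$ be the set of $i\in I(W)$ at which $\eps^j$ differs
from both other matrices. These sets are disjoint. For $\xi\in W$ put
$\zeta^j=(\eps^j\xi)_{A_j}$. Then
$\eps^j\xi-\eps^l\xi=2(\zeta^j-\zeta^l)$, and hence
\begin{equation*}
Z'\zeta^1=Z'\zeta^2=Z'\zeta^3=:m(\xi).
\end{equation*}
For some $\xi\in W$ the three numbers $t(\zeta^j)$ are distinct, so at least two are
nonzero. For this $\xi$ we have $m(\xi)\neq0$, since otherwise two of the $A_j$ would
be identifying. So (\ref{inter}) is positive. As $n\leq2k-1$, it follows that the
$A_j$ partition $\{1,\ldots,n\}$, that $|A_j|\leq k-1$, and that (\ref{inter}) equals
one. The rows of each $Z_{A_j}$ are then linearly independent. So $m$ maps $W$
injectively into a line, and $\dim W\leq1$.

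Let $\varphi$ be unbiased. Proposition \ref{prop:red}(b) yields
\begin{equation*}
\varphi(y)-\alpha=f_1(y)+\sum_jg_j(\xi_j'y),
\end{equation*}
with $f_1\in\mathcal{N}_1$, finitely many $\xi_j\in\RR^n$, and bounded $g_j$. The
operator $M_V$ leaves $g_j(\xi_j'y)$ unchanged if $\xi_j\perp V$. Otherwise the result
is invariant under $\xi_j^\perp+V=\RR^n$, and so is constant. For
$V\subseteq\spn(Z)$, the function $M_Vf_1$ has expectation zero everywhere.

Fix $\Sigma$. Let $f_0$ be the sum of the terms $g_j(\xi_j'y)$ with $Z'\xi_j=0$. Then
$M\varphi=Mf_1+f_0+\text{const}$. The test $M\varphi$ is invariant and unbiased, so
its power equals $\alpha$ by (\ref{odd}). Hence $Ef_0$ does not depend on $\beta$.

Group the remaining terms according to the line spanned by $Z'\xi_j$. Let $f_\omega$
be the sum of one group, rescaled so that $Z'\xi_j=\omega\neq0$ within it. For
$V=\{Z\gamma:\omega'\gamma=0\}$ we get
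$M_V\varphi=M_Vf_1+f_0+f_\omega+\text{const}$. Therefore
\begin{equation*}
\pi_{M_V\varphi}(\beta,\Sigma)-\alpha=\text{const}+Ef_\omega
=\text{const}+\sum_{j:\,Z'\xi_j=\omega}F_j\bigl(\omega'\gamma+t(\xi_j)\theta\bigr),
\end{equation*}
where $F_j(s)=Eg_j(s+\xi_j'\mathbf{U})$ is bounded and continuous. Since $M_V\varphi$
is unbiased, Lemma \ref{lem:ridge} shows that this expression is zero. So no
$Ef_\omega$ depends on $\beta$. Consequently $\pi_\varphi(\beta,\Sigma)$ does not
depend on $\beta$, and it equals $\alpha$.

\emph{Part 2.} Choose $k_0\geq100$ such that $e^{k/200}/2\geq k/\alpha$ for all
$k\geq k_0$. Choose $m$ with $2^{1-m}\leq\alpha$, and put $n_0(\alpha)=mk_0$. We may
assume that all $k\times k$ submatrices of $X$ are nonsingular.

If $k<k_0$, there are $m$ disjoint identifying sets, and hence $m$ independent linear
unbiased estimators $\hat\theta_j$, with standard deviations $\sigma_j$. Let
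$\varphi=1$ if their signs all agree, and $\varphi=(\alpha-2^{1-m})/(1-2^{1-m})$
otherwise. The probability that the signs agree is
\begin{equation*}
2^{1-m}\sum_{|J|\text{ even}}\ \prod_{j\in J}(2\Phi(\theta/\sigma_j)-1),
\end{equation*}
the sum being over subsets of $\{1,\ldots,m\}$. All claimed properties follow.

If $k\geq k_0$, use only the first $2k$ observations. Take $\mathcal{A}$ and $X$ as in
Lemma \ref{lem:family}, and put $N=|\mathcal{A}|\geq k/\alpha$. Any $k+1$ of the
vectors $s_A^+$ span $\ker Z'$, which contains all $s_A^-$. So there is an
$\eta\in(0,1)$ such that
\begin{equation*}
\eta\max_{A\in\mathcal{A}}|y's_A^-|\leq\max_{A\in\mathcal{A}^*}|y's_A^+|
\end{equation*}
for all $y$ and all $\mathcal{A}^*\subseteq\mathcal{A}$ of size $k+1$. For each $y$,
the inequality $|y's_A^+|<\eta|y's_A^-|$ can therefore hold for at most $k$ sets $A$.
Consequently
\begin{equation*}
\varphi(y)=\alpha+\frac{1-\alpha}N\sum_{A\in\mathcal{A}}
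\Bigl[\mathbf{1}\{|y's_A^-|<\eta|y's_A^+|\}-\mathbf{1}\{|y's_A^+|<\eta|y's_A^-|\}\Bigr]
\end{equation*}
takes its values in $[0,1]$. It is an invariant test.

Put $u=c_A'\mathbf{Y}$ and $v=c_{A^c}'\mathbf{Y}$. These are independent Gaussian
variables with mean $\theta$ and variances $\sigma_u^2,\sigma_v^2>0$. The bracket
equals $\sgn(uv)\mathbf{1}_S$, where $S=\{\,||u|-|v||<\eta(|u|+|v|)\}$. Conditioning
on $|u|$ and $|v|$, we find that its expectation is
\begin{equation*}
E\bigl[\tanh(\theta|u|/\sigma_u^2)\tanh(\theta|v|/\sigma_v^2)\mathbf{1}_S\bigr].
\end{equation*}
This is zero for $\theta=0$, is positive for $\theta\neq0$, and tends to one as
$|\theta|\to\infty$.

\emph{Part 3.} By the base packing theorem of \cite{Edm65}, the rows of $X$ contain
two disjoint bases of $\RR^k$ if and only if $|A^c|\geq2(k-\rank X_A)$ for all
$A$.\footnote{The use of matroid theory in this argument is known from frame theory;
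see \cite{BCPS12}.} The principal submatrix of $H$ indexed by $A$ has the same rank
as $X_A$, and its eigenvalues lie in $[0,1]$. Hence, if all $h_{ii}\leq1/2$,
\begin{equation*}
k-\rank X_A\leq k-\sum_{i\in A}h_{ii}=\sum_{i\notin A}h_{ii}\leq|A^c|/2,
\end{equation*}
and (\ref{split}) follows.

Given $h>1/2$, take an odd $k\geq3$ with $k/(2k-1)<h$, and let $n=2k-1$. The design
with an intercept and the regressors $\cos(2\pi li/n)$ and $\sin(2\pi li/n)$,
$l=1,\ldots,(k-1)/2$, has $h_{ii}=k/n$ for all $i$. A small perturbation keeps
$\max_ih_{ii}<h$ and avoids the null set of Part 1. $\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{thm:wald}:} The set
$S=\{y:(R\hat\beta(y))^2<\kappa\Vert\hat u(y)\Vert^2\}$ is invariant under translation
by $\spn(Z)$ and under $y\mapsto-y$. Passing to the even part of $M\varphi$, we may
assume that $\varphi$ is invariant and even, is exact of size $\alpha$, and vanishes
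almost everywhere on $S$.

By Proposition \ref{prop:red}(a), $\varphi-\alpha$ is a sum of terms (\ref{elem}) with
$W\subseteq\ker Z'$. Taking even parts, we may assume that each $g$ is even. Let
$A,B$ be as in (P1). The term vanishes if $A$ or $B$ is empty, so suppose neither is.
For $\xi\in W^\circ$, both $\xi_A$ and $\xi_B$ are nonzero elements of $\ker Z'$. The
assumption says that any $k-1$ rows of $Z$ are linearly independent. Hence
$|A|,|B|\geq k$, and the space
\begin{equation*}
\{(Z\gamma)_A+(Z\gamma^*)_B:\gamma,\gamma^*\in\RR^{k-1}\}
\end{equation*}
has dimension $2k-2>k$. It therefore contains a vector $v\neq0$ orthogonal to
$\spn(X)$. The space is orthogonal to both $W$ and $\eps W$, so
$\Delta_{lv}(g-g\circ\eps)=0$ for all $l$. The constant $\alpha$ is annihilated by
every difference operator.

We have thus found nonzero $v_1,\ldots,v_N\in\spn(X)^\perp$, $N\geq1$, with
$\Delta_{lv_1}\cdots\Delta_{lv_N}\varphi=0$ for all $l\in\mathbb{N}$. Their signs can
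be chosen so that they lie in a common open half-space. Then
$v_J=\sum_{j\in J}v_j\neq0$ for every nonempty $J$. For almost every $y$ and all $l$,
\begin{equation*}
\varphi(y)=-\sum_{J\neq\emptyset}(-1)^{|J|}\varphi(y+lv_J).
\end{equation*}
Now $R\hat\beta(y+lv_J)=R\hat\beta(y)$, while $\Vert\hat u(y+lv_J)\Vert\to\infty$ as
$l\to\infty$. So all the points $y+lv_J$ eventually lie in $S$. It follows that
$\varphi=0$ almost everywhere, and $\alpha=0$. $\blacksquare$

\end{document}
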